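\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1]{\par\vspace{4mm}\noindent\textbf{Proof of #1}\par}{\hfill$\Box$\par}

\begin{document}
\begin{center}
\textbf{\Large Maximin Efficient Design for the Rasch Counts Model\\[2mm] with Many Binary Predictors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Locally $D$-optimal designs for the Rasch Poisson and Poisson-Gamma counts models depend on the effects which are to be calibrated. We determine what can be guaranteed if it is only known that none of $K$ binary item features makes an item easier. For every design the worst case occurs, up to a factor $1-O(1/K)$, when each effect is either zero or infinite. This reduces the maximin problem to a concave maximization over $K+1$ weights. The maximin $D$-efficiency equals $1/\int_0^1(Ky/4)^y\,dy$, up to a relative error $O(K^{-1}\log K)$, and is thus asymptotic to $4K^{-1}\log K$. An explicit design, which does not depend on the overdispersion, attains this value to the same accuracy. For the Poisson model we also obtain asymptotically optimal designs when the effects lie in given intervals or follow an exchangeable prior.
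\end{abstract}

\noindent\textbf{Key Words:} maximin efficiency, Bayesian design, Rasch Poisson counts model, Rasch Poisson-Gamma counts model, item calibration

\section{Introduction}

Many tests of mental speed, memory or divergent thinking are scored by counting. For such scores Rasch (1960) proposed a Poisson distribution whose mean factorizes into a person parameter and an item parameter. When items are generated by rules (Doebler \& Holling, 2016), the item parameter is explained by $K$ binary features. To calibrate the test one has to estimate the effects of these features, and the design specifies how often each of the $2^K$ feature combinations is presented.

Gra{\ss}hoff, Holling, and Schwabe (2018) studied the design $\xi_{\mathbf 0}$ which gives equal weight to the basic item and to the $K$ items with a single feature. They characterized its local $D$-optimality by inequalities for pairs of effects, which hold if all effects are strong. If all effects vanish, the full factorial design is optimal instead. They observed that, as $K$ grows, each of these designs becomes poor in the situation which favours the other. Since the effects are unknown before the calibration, they proposed the search for maximin efficient or Bayesian designs with many features as an open problem. This problem is the subject of the present article.

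As an illustration, take ten features in the Poisson model. The efficiency of the full factorial design can be as low as 1\%, and that of $\xi_{\mathbf 0}$ as low as 32\%. We will show that including each feature independently with probability $0.13$ guarantees about 49\%, whatever the sizes of the effects are. For large $K$ no design guarantees essentially more than such a rule, which then uses about $\log K$ features per item.

The maximin efficiency criterion is well established (M\"uller, 1995; Dette, 1997). Its difficulty here is that a design has to be compared with the locally optimal design at every point of a $K$-dimensional region, and these competitors are mostly unknown. The explicit local results for Poisson regression in many variables concern minimally supported designs and strong effects; see Russell, Woods, Lewis, and Eccleston (2009) for continuous predictors and Kahle, Oelbermann, and Schwabe (2016) for binary predictors with interactions. Analytic results on robust designs likewise concentrate on minimal supports (McGree \& Eccleston, 2012; Atkinson \& Woods, 2015) or on a single predictor (Idais, 2026). For $2^K$ experiments with binary response, Yang, Mandal, and Majumdar (2016) gave algorithms and robustness results, and bounded the Bayesian criterion by Jensen's inequality. We use a sharpened form of that bound. We also use the standard devices of product designs (Schwabe, 1996) and least favourable priors (Dette, Haines, \& Imhof, 2007). The new ingredient is an upper bound for the locally optimal determinant which is sharp in essentially all the cases that matter for the maximin problem.

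Sections 2 and 3 describe the model and the criterion. Section 4 contains the main results, for effects of which only the sign is known. Section 5 treats intervals and prior distributions. After a discussion, all proofs are given in an appendix.

\section{The Rasch counts model}

An item is described by $\bx\in\{0,1\}^K$, where $K\ge2$ and $x_k=1$ if feature $k$ is present. We identify $\bx$ with its set of features and write $|\bx|$ for their number. The item with feature $k$ only is $\be_k$. Put $\bff(\bx)=(1,x_1,\ldots,x_K)^\top$ and $p=K+1$. The score of a person with ability $\theta$ is Poisson with mean
\[
\theta\exp(\beta_0+{\textstyle\sum_{k=1}^K}\beta_kx_k).
\]
In the Poisson model $\theta$ is a known constant. In the Poisson-Gamma model it has a given Gamma distribution with scale parameter $b>0$. As in Gra{\ss}hoff et al.\ (2018), each person answers one item, and $\beta_k\le0$ for $k=1,\ldots,K$.

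Feature $k$ multiplies the easiness of an item by $\mu_k=\exp(\beta_k)\in(0,1]$. We write $\bmu=(\mu_1,\ldots,\mu_K)$ and $\bmu^{\bx}=\prod_k\mu_k^{x_k}$. The relative loss in easiness is $\eps_k=1-\mu_k$. Thus $\mu_k=1$ means no effect, and $\mu_k=0$ will stand for the limit of an infinitely strong effect.

\section{Information and design}

An observation at $\bx$ carries information proportional to $\bff(\bx)\bff(\bx)^\top/(b+e^{-\beta_0}\bmu^{-\bx})$, where $b=0$ gives the Poisson model (Gra{\ss}hoff et al., 2018). We rename $be^{\beta_0}$ as $b$ and drop a constant factor. An approximate design $\xi$, that is, a probability distribution on the items, then has the information matrix
\[
\bM(\xi;\bmu)=\sum_{\bx}\xi(\bx)\lambda(\bx)\bff(\bx)\bff(\bx)^\top,
\qquad
\lambda(\bx)=\frac{(1+b)\bmu^{\bx}}{1+b\bmu^{\bx}} .
\]
We measure determinants relative to $\xi_{\mathbf 0}$. With $\lambda_k=\lambda(\be_k)$ let
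\[
P_b(\xi;\bmu)=\frac{\det\bM(\xi;\bmu)}{\det\bM(\xi_{\mathbf 0};\bmu)}
=\frac{p^p\det\bM(\xi;\bmu)}{\lambda_1\cdots\lambda_K},
\qquad P_b^*(\bmu)=\max_\xi P_b(\xi;\bmu)\ge1 .
\]
The $D$-efficiency is $\eff_b(\xi;\bmu)=(P_b(\xi;\bmu)/P^*_b(\bmu))^{1/p}$. A design is maximin efficient on a parameter region if it maximizes the infimum of the efficiency over that region. For the region of all non-positive effects the resulting value is
\[
\mathcal{E}_{K,b}=\max_\xi\ \inf_{\bmu\in(0,1]^K}\eff_b(\xi;\bmu).
\]

Two classes of designs will occur. A \textit{product design} includes the features independently, with probabilities $\pi_1,\ldots,\pi_K$. An \textit{invariant design} $\xi_w$ spreads a total weight $w_m$ uniformly over the items with $m$ features, $m=0,\ldots,K$.

\section{Maximin efficient design for the Rasch counts model with binary predictors}

We bound the numerator and the denominator of the efficiency separately. For the numerator, the standardization by $\xi_{\mathbf 0}$ produces a function which is log-concave in each easiness factor.

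\begin{lemma}
(a) $P_b$, $P_b^*$ and $\eff_b$ extend continuously to $\bmu\in[0,1]^K$. Moreover $P_b(\xi;\bmu)\ge P_0(\xi;\bmu)$, with equality at the vertices $\bmu\in\{0,1\}^K$.

(b) If $\bmu$ is a random vector in $[0,1]^K$ with independent components, then $\E\log P_0(\xi;\bmu)\le\log P_0(\xi;\E\bmu)$ for every design $\xi$.
\end{lemma}

The denominator is controlled by the single number $s=\sum_k\mu_k$. Define
\[
G(s)=\frac{(s+1)^{s+1}}{4^s},\qquad
H_0(s)=\begin{cases}4/(4-s),&0\le s\le3,\\ G(s),&s\ge3,\end{cases}
\]
and $H_b(s)=\max\{G(s),(4e^{2+2b})^s\}$ for $b>0$.

\begin{lemma}
At a vertex with $n$ ones, $P_b^*(\bmu)=G(n)$. For all $\bmu\in[0,1]^K$ we have $P_b^*(\bmu)\le H_b(\mu_1+\cdots+\mu_K)$, and $\log H_b$ is convex.
\end{lemma}

Let $C_b$ be the supremum of $H_b(n)/G(n)$ over the integers $n\ge0$. It is finite and does not depend on $K$, and $C_0=4/3$. Let $v(\xi)$ be the smallest efficiency of $\xi$ at the $2^K$ vertices. By Lemma~1 it does not depend on $b$.

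For an invariant design, the weight of the items contained in a given set of $n$ features is $F_n=\sum_m w_m\binom nm/\binom Km$. Put $d_n=F_{n+1}-F_n$, $D_0=F_0$, $D_1=F_0d_0$ and, for $n\ge2$,
\[
D_n=d_{n-2}^{\,n-1}R_n,\qquad R_n=F_nd_{n-2}+n(F_nF_{n-2}-F_{n-1}^2).
\]

\begin{theorem}
For every $K\ge2$, every $b\ge0$ and every design $\xi$,
\[
C_b^{-1/p}\,v(\xi)\le\inf_{\bmu\in(0,1]^K}\eff_b(\xi;\bmu)\le v(\xi).
\]
The function $v$ is concave and is maximized by an invariant design. With $d_K^{\,0}=1$,
\begin{equation}\label{program}
v(\xi_w)=p\min_{0\le n\le K}\big(d_n^{\,K-n}D_n/G(n)\big)^{1/p}.
\end{equation}
\end{theorem}

A problem with $2^K$ weights and a continuum of unknown competitors is thereby replaced by an explicit concave problem with $K+1$ weights. In the Poisson model a maximizer of (\ref{program}) is maximin efficient up to the factor $(3/4)^{1/(K+1)}$. This factor exceeds $0.93$ for $K\ge3$ and $0.97$ for $K\ge9$.

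For many features the problem can be solved in closed form. We use the distribution of Landau (1944), which has the Laplace transform $\E e^{-y\Lambda}=y^y$, $y\ge0$. Put $L=\log(K/4)$ and $T=\max(L-\Lambda,1)$. Let $\xi^\circ$ be the mixture of the product designs with common inclusion probability $1-e^{-T/K}$, where the law of $T$ is reweighted proportionally to $e^T/(e^{T/K}-1)$.

\begin{theorem}
For every fixed $b\ge0$, as $K\to\infty$,
\[
\mathcal{E}_{K,b}=\frac{1+O(K^{-1}\log K)}{\int_0^1(Ky/4)^y\,dy}
=\frac4K\Big(\log\frac K4+1+o(1)\Big).
\]
The minimal efficiency of $\xi^\circ$ is $(1-O(K^{-1}\log K))\,\mathcal{E}_{K,b}$.
\end{theorem}

The design $\xi^\circ$ requires no knowledge of $b$ or $\beta_0$. The leading term $4K^{-1}\log K$ is already attained by a single product design, whose worst case can be given exactly.

\begin{corollary}
Let $K\ge3$ and $\pi=1-G(K)^{-1/(K(K-1))}$. In the Poisson model the product design with common probability $\pi$ has minimal efficiency
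\[
(4\pi(1-\pi))^{K/(K+1)}=\frac4K\Big(\log\frac K4+o(1)\Big).
\]
For $b>0$ this value is reduced at most by the factor $C_b^{-1/p}$.
\end{corollary}

By comparison, in the Poisson model the full factorial design has minimal efficiency $(K+1)/2^K$ (Gra{\ss}hoff et al., 2018). By Lemma~2, that of $\xi_{\mathbf 0}$ is $G(K)^{-1/p}=4^{K/(K+1)}/(K+1)$ for $K\ge3$. (The expression given for $\xi_{\mathbf 0}$ in that preprint agrees with this formula only for $K=2$.) Some values are as follows.

\begin{center}
\begin{tabular}{lccccc}
\hline
$K$&3&6&10&20&50\\ \hline
full factorial&0.500&0.109&0.011&0.000&0.000\\
$\xi_{\mathbf 0}$&0.707&0.469&0.321&0.178&0.076\\
Corollary 1&0.728&0.593&0.486&0.348&0.204\\ \hline
probability $\pi$&0.206&0.162&0.130&0.091&0.052\\ \hline
\end{tabular}
\end{center}

\section{Design with prior knowledge of the effects}

Theorem~2 shows that knowledge of the signs cannot keep the efficiency away from zero. We now ask what further knowledge achieves. In this section $b=0$. For $u\ge0$ let
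\[
\Phi(u)=\max_{0<m<1}\{\log(m(1-m))-um\},
\]
where the maximum is attained at $m=\nu(u)=2/(2+u+\sqrt{4+u^2})$. Up to an explicit error, the locally optimal determinant splits into contributions of the single features.

\begin{lemma}
For all $K\ge2$ and $\bmu\in[0,1]^K$,
\[
\sum_k\Phi(p\eps_k)\le\log\big(P_0^*(\bmu)/p^p\big)\le\sum_k\big(\Phi(p\eps_k)+2\eps_k\big).
\]
The product design with $\pi_k=\nu(p\eps_k)$ has efficiency at least $\exp(-2\sum_k\eps_k/p)$.
\end{lemma}

This gives a nearly optimal local design for weak effects and any $K$. Now suppose that $\eps_k\in[\alpha_k,\gamma_k]\subseteq[0,1]$ for each $k$. Let $\pi_k$ be the average of $\nu(p\eps)$ over this interval, and put
\[
\kappa_k=\Phi(p\alpha_k)+p\pi_k\alpha_k-\log(\pi_k(1-\pi_k)),\qquad
\kappa=\frac1p\sum_k\kappa_k,\qquad \delta=\frac1p\sum_k\frac1{p\pi_k}.
\]

\begin{theorem}
On this parameter region the product design with probabilities $p\pi_k^2/(p\pi_k+2)$ has minimal efficiency at least $e^{-\kappa-8\delta}$. No design has minimal efficiency above $e^{-\kappa+2\delta}$. Always $\delta\le9/8$, and $\delta\to0$ if $K\to\infty$ and $\max_k\alpha_k\to0$.
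\end{theorem}

Hence an explicit product design is asymptotically maximin efficient whenever small effects cannot be excluded, however the upper limits $\gamma_k$ are chosen. For example, take a common interval $[\alpha,R\alpha]$ with $R>1$ fixed, $\alpha\to0$ and $K\alpha\to\infty$. Since $\nu(u)\sim1/u$, the maximin efficiency tends to $\rho e^{1-\rho}$, where $\rho=(\log R)/(R-1)$. This is 94\% for $R=2$ and 54\% for $R=10$.

For effects which stay away from zero, items with a bounded number of features suffice. For a probability vector $w=(w_0,w_1,\ldots)$ let
\[
g_w(y)=\sum_{m\ge1}m\,w_m\,y^{m-1}.
\]
Call $w$ \textit{regular} if it has finite support and $w_0,w_1>0$. Write $\bar\mu=\sum_k\mu_k/K$.

\begin{lemma}
(a) If $|\bx|$ has distribution $w$ under $\xi$, then $P_0(\xi;(y,\ldots,y))\le ep\,g_w(y)^K$.

(b) For fixed regular $w$, $P_0(\xi_w;\bmu)^{1/p}\ge(1-o(1))\,g_w(\bar\mu)$ as $K\to\infty$, uniformly in $\bmu\in[0,1]^K$.
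\end{lemma}

Fix $0<\mu_-<\mu_+<1$. Let $\mathcal U$ be the convex hull of the points
\[
(i\mu_-^{i-1}\mu_+^j,\ j\mu_-^i\mu_+^{j-1}),\qquad i,j=0,1,2,\ldots
\]
These points include the origin and converge to it, so $\mathcal U$ is compact. For $y=(1-t)\mu_-+t\mu_+$ with $0<t<1$ put
\[
h(y)=\max_{(u_1,u_2)\in\mathcal U}\Big(\frac{u_1}{1-t}\Big)^{1-t}\Big(\frac{u_2}{t}\Big)^{t}.
\]

\begin{theorem}
As $K\to\infty$, the maximin efficiency on $[\mu_-,\mu_+]^K$ converges to
\[
\sup_w\ \inf_{\mu_-<y<\mu_+}g_w(y)/h(y)>0 .
\]
This limit is approached arbitrarily closely by designs $\xi_w$ with fixed regular $w$.
\end{theorem}

Finally, let $\mu_1,\mu_2,\ldots$ be independent and identically distributed given a hyperparameter, with conditional mean $Y$. Put $\Psi_K(\xi)=p^{-1}\E\log P_0(\xi;\bmu)$. Maximizing $\Psi_K$ is equivalent to Bayesian $D$-optimality (Chaloner \& Verdinelli, 1995) whenever the latter criterion is finite.

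\begin{theorem}
If $\E\log(1/(1-Y))<\infty$, then
\[
\lim_{K\to\infty}\max_\xi\Psi_K(\xi)=\sup_w\E\log g_w(Y).
\]
The supremum may be restricted to regular $w$, and for these $\Psi_K(\xi_w)\to\E\log g_w(Y)$. The design $\xi_{\mathbf 0}$ is asymptotically optimal if and only if $\E(mY^{m-1})\le1$ for all $m\ge2$.
\end{theorem}

If the easiness factors are independent with a common distribution of mean $y<1$, only $y$ matters. Almost all weight should then go to items with $\lfloor1/(1-y)\rfloor$ features, since this number maximizes $my^{m-1}$.

\section{Discussion}

If only the direction of the effects is known, the best guaranteed efficiency is about $4K^{-1}\log K$. It exceeds that of $\xi_{\mathbf 0}$ by an unbounded factor and that of the full factorial design by an exponential factor. This gain cannot be found among minimally supported designs. By (\ref{vertex}) below, a design with positive minimal efficiency must contain all support points of $\xi_{\mathbf 0}$, so that $\xi_{\mathbf 0}$ is the best design with $p$ points. The proposed designs have large supports, but they are easy to sample from in rule-based item generation.

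Some limitations should be stated. The results concern approximate designs, and the maximin design is determined up to the stated factors, not exactly. The constant $C_b$ grows quickly with $b$, so that for $b>0$ Theorem~1 is mainly of asymptotic use. For unequal intervals which stay away from zero, Theorem~3 determines the maximin efficiency only up to an absolute constant. The Poisson-Gamma versions of Section~5, and models with interactions, remain open.

\section*{Appendix: Proofs}

The function $\Phi$ is convex, with $\Phi'=-\nu$, $\Phi(0)=-\log4$ and $\Phi(u)\le-1-\log u$. The function $\nu$ decreases from $\nu(0)=1/2$, and $1/(u+2)\le\nu(u)\le1/(u+1)$.

For a nonsingular design and $\bmu\in(0,1]^K$ put $Z=p\sum_{\bx}\xi(\bx)\lambda(\bx)\le p$. Let $m_k$ be the mean of $x_k$ under the distribution $p\,\xi(\bx)\lambda(\bx)/Z$, and let $r_k=Zm_k/\lambda_k$. Then $\det(p\bM)$ is $Z^p$ times the determinant of the covariance matrix of this distribution. Hadamard's inequality gives
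\begin{equation}\label{had}
P_b(\xi;\bmu)\le Z\prod_kr_k(1-m_k).
\end{equation}
For a product design and $b=0$ the coordinates remain independent. Hence equality holds, with $Z=p\prod_k(1-\pi_k\eps_k)$ and $m_k=\pi_k\mu_k/(1-\pi_k\eps_k)$, and
\begin{equation}\label{prod}
P_0(\xi;\bmu)=p^p\prod_k\pi_k(1-\pi_k)(1-\pi_k\eps_k)^{K-1}.
\end{equation}
Once Lemma~1(a) is proved, bounds for $P_b$ extend to $[0,1]^K$ by continuity.

\begin{pf}{Lemma 1}
(a) By the Cauchy--Binet formula, $\det\bM$ is a sum over sets $B$ of $p$ items of the terms $(\det\mathbf F_B)^2\prod_{\bx\in B}\xi(\bx)\lambda(\bx)$, where $\mathbf F_B$ is the design matrix of $B$. If $\det\mathbf F_B\ne0$, its expansion has a nonzero term. So $B$ can be listed as $\bx_0,\ldots,\bx_K$ in such a way that $\bx_k$ contains feature $k$ for $k\ge1$. Now
\[
\lambda(\bx_0)\ge\bmu^{\bx_0},\qquad
\frac{\lambda(\bx_k)}{\lambda_k}=\bmu^{\bx_k-\be_k}\,\frac{1+b\mu_k}{1+b\bmu^{\bx_k}}\ge\bmu^{\bx_k-\be_k}.
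\]
All these expressions are continuous on $[0,1]^K$, and equality holds for $b=0$ and at the vertices. Thus $P_b$ is jointly continuous in $\xi$ and $\bmu$, and (a) follows because $P_b^*\ge1$.

(b) Let $b=0$, fix $k$, and let $\tilde\bff$ be $\bff$ without the entry $x_k$. Put
\[
\mathbf A=\sum_{x_k=0}\xi(\bx)\bmu^{\bx}\tilde\bff\tilde\bff^\top,\qquad
\mathbf B=\sum_{x_k=1}\xi(\bx)\bmu^{\bx-\be_k}\tilde\bff\tilde\bff^\top .
\]
Neither matrix depends on $\mu_k$. Let $\mathbf c$ be the first column of $\mathbf B$ and $c_0$ its first entry. If $c_0=0$, then $\bM$ is singular. Otherwise the Schur complement gives
\[
\det\bM/\mu_k=c_0\det\big(\mathbf A+\mu_k(\mathbf B-\mathbf c\mathbf c^\top/c_0)\big).
\]
The matrix on the right is nonnegative definite and affine in $\mu_k$. So $P_0$ is log-concave in $\mu_k$, and by continuity this also holds on the boundary. Apply Jensen's inequality to one component after the other.
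\end{pf}

\begin{pf}{Lemma 2}
\textit{Vertices.} Let $\mu_k=1$ on a set $S$ of size $n$, and take $b=0$. For $k\notin S$ divide row and column $k$ of $\bM$ by $\sqrt{\mu_k}$ and let $\mu_k\to0$. The off-diagonal entries in these rows vanish. By Lemma~1(a), at the limiting vertex
\begin{equation}\label{vertex}
P_b(\xi;\bmu)=p^p\det\bM_S\prod_{k\notin S}\xi\{\bx:\bx\setminus S=\{k\}\}
\end{equation}
for every $b$. Here $\bM_S=\sum_{\bx\subseteq S}\xi(\bx)\bff_S\bff_S^\top$ and $\bff_S=(1,(x_k)_{k\in S})^\top$.

If $F=\xi\{\bx\subseteq S\}$, then $\det\bM_S\le F^{n+1}4^{-n}$ as in (\ref{had}). The weights in the product of (\ref{vertex}) sum to at most $1-F$. The inequality of arithmetic and geometric means therefore bounds (\ref{vertex}) by $G(n)$. Equality holds if each $\be_k$, $k\notin S$, has weight $1/p$ and the remaining weight is uniform on the subsets of $S$.

\textit{A general bound.} Since $1/\lambda(\bx)=1+(\bmu^{-\bx}-1)/(1+b)$, we have $1/\lambda(\bx)\ge1+\sum_kx_k(1/\lambda_k-1)$. Multiplying by $p\,\xi(\bx)\lambda(\bx)$ and summing gives $p\ge Z+\sum_kr_k(1-\lambda_k)$. Together with (\ref{had}) this yields
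\begin{equation}\label{psi}
\log P_b\le\log Z-Z+1+\sum_k\psi(\lambda_k,Z),
\end{equation}
where
\[
\psi(t,Z)=\sup_{0<r<Z/t}\{\log(r-r^2t/Z)-r(1-t)+1\},\qquad0<t\le1 .
\]

\textit{The case $b=0$.} Let $c(Z)=Z/4$ for $Z\le4$ and $c(Z)=1+\log(Z/4)$ for $Z\ge4$. We claim that $\psi(t,Z)\le t\,c(Z)$. The inequality $\log X\le X-1$ gives $\psi\le\sup_r t(r-r^2/Z)\le tZ/4$, which settles $Z\le4$.

For $Z=4y\ge4$ put $A=y^t$ and $\vartheta=\max\{0,(1-(1-t)A)/2\}$. Completing the square,
\[
r-r^2t/Z\le r(1-2\vartheta)+\vartheta^2Z/t\le r(1-t)A+\vartheta^2Z/t .
\]
With $\log X\le\log A+X/A-1$ we obtain $\psi\le t\log y+4\vartheta^2y^{1-t}/t$. If $\vartheta>0$, then
\[
2\vartheta y^{(1-t)/2}=y^{(1-t)/2}-(1-t)y^{(1+t)/2}.
\]
The right side equals $t$ at $y=1$ and is nonincreasing for $y\ge1$. Hence $\psi\le t\log y+t$, as claimed.

By (\ref{psi}), $\log P_0\le\sup_{Z>0}\{\log Z-Z+1+s\,c(Z)\}$. The expression in braces is concave in $Z$. It is stationary at $Z=4/(4-s)$ if $s\le3$ and at $Z=s+1$ if $s\ge3$. So the supremum is $\log H_0(s)$, which is convex as a supremum of affine functions.

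\textit{The case $b>0$.} Let $t=(1+b)\mu/(1+b\mu)$, $\eps=1-\mu$ and $Z\ge Z_b=16e^{1+2b}$. We claim that $\psi(t,Z)\le\mu\,c(Z)$. If $\mu\le1/2$, dropping the term $r^2t/Z$ gives
\[
\psi\le-\log(1-t)=\log(1+b\mu)-\log(1-\mu)\le(b+2)\mu\le\mu\,c(Z).
\]
If $\mu\ge1/2$, substitute $r=Zm/t$ to get $\psi=1+\log(Z/t)+\Phi(Z(1-t)/t)$. Here $-\log t\le-\log\mu\le2\eps$ and $(1-t)/t\ge\eps/(1+b)$. By convexity,
\[
\Phi\Big(\frac{Z\eps}{1+b}\Big)\le-(1-2\eps)\log4-2\eps\Big(1+\log\frac Z{2(1+b)}\Big).
\]
Hence $\psi\le c(Z)-2\eps\log(Z/(8(1+b)))$. This is at most $(1-\eps)c(Z)$ because $Z\ge16e(1+b)^2$, and the claim follows.

For $Z\ge Z_b$, (\ref{psi}) now gives $\log P_b\le\log Z-Z+1+s(1+\log(Z/4))\le\log G(s)$. For $Z<Z_b$ it gives $\log P_b\le s\,c(Z_b)=s\log(4e^{2+2b})$, since $\psi$ increases in $Z$. Both bounds are convex in $s$, and so is their maximum.
\end{pf}

\begin{pf}{Theorem 1}
The upper bound follows by continuity. For the lower bound assume $v(\xi)>0$. Given $\bmu$, let $\mathbf X$ be a random vertex with independent components and mean $\bmu$, and let $N=|\mathbf X|$. By Lemma~1, Lemma~2 and Jensen's inequality,
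\begin{align*}
\log P_b(\xi;\bmu)&\ge\E\log P_0(\xi;\mathbf X)\ge p\log v(\xi)+\E\log G(N)\\
&\ge p\log v(\xi)-\log C_b+\E\log H_b(N)\\
&\ge p\log v(\xi)-\log C_b+\log H_b(\E N)\\
&\ge p\log v(\xi)-\log C_b+\log P_b^*(\bmu).
\end{align*}

The efficiency is concave in $\xi$, at the vertices by continuity. So $v$ is concave. It is also invariant under permutations of the features, and averaging a maximizer over these permutations gives an invariant maximizer.

For an invariant design each factor of the product in (\ref{vertex}) equals $d_n$. For $n\le1$ clearly $\det\bM_S=D_n$. For $n\ge2$ replace each $x_k$ by $1-x_k$ in $\bff_S$. This preserves the determinant and turns $\bM_S$ into
\begin{equation}\label{block}
\begin{pmatrix}F_n&F_{n-1}\mathbf 1^\top\\ F_{n-1}\mathbf 1&d_{n-2}\mathbf I+F_{n-2}\mathbf 1\mathbf 1^\top\end{pmatrix},
\end{equation}
whose determinant is $D_n$. Thus $P_b=p^pd_n^{\,K-n}D_n$ at a vertex with $n$ ones, which proves (\ref{program}).
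\end{pf}

\begin{pf}{Theorem 2}
Let $\varphi(y)=(Ky/4)^y$ and $I=\int_0^1\varphi(y)\,dy$. With $u=1-y$ we have $-u\le y\log y\le-u+u^2$. Therefore
\[
I=\frac K4\int_0^1e^{-(L+1)u}(1+O(u^2))\,du=\frac K4\Big(\frac1{L+1}+O(L^{-3})\Big).
\]
This gives the second equality of the theorem and shows that $I$ has order $K/\log K$. As $\varphi$ is positive and convex, its total variation is at most $1+K/4$. So both its left and its right Riemann sum with mesh $1/K$ equal $I+O(1)$. By Theorem~1 it suffices to bound $v$ from above for invariant designs and from below for $\xi^\circ$.

\textit{Upper bound.} The number $d_n$ is the weight of the items which contain a given feature and otherwise only features from a given set of $n$ others. Hence $d_n$ is nondecreasing in $n$. The diagonal of $\bM_S$ consists of $F_n\le1$ and $n$ entries $d_{n-1}$, so that $D_n\le d_n^{\,n}$ for $n<K$. By (\ref{program}),
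\[
d_n\ge(v/p)^{p/K}G(n)^{1/K}\ge(v/p)^{p/K}\varphi((n+1)/K),\qquad n=0,\ldots,K-1 .
\]
Since $\sum_{n<K}d_n\le1$, summation gives
\[
v\le p\,\big(K(I+O(1))\big)^{-K/p}=(1+O(K^{-1}\log K))/I .
\]

\textit{Lower bound.} The product design with probability $1-e^{-T/K}$ has $F_n=e^{-T}e^{nT/K}$. If $\omega$ is the normalizing factor of the mixing weights, then $\xi^\circ$ has
\[
F_n=\omega\,\E\frac{e^{nT/K}}{e^{T/K}-1},\qquad d_n=\omega\,\E e^{nT/K}.
\]
Because $\E e^{y(L-\Lambda)}=\varphi(y)$, we have $\varphi(y)\le\E e^{yT}\le\varphi(y)+e$ for $0\le y\le1$. As $T\ge1$, all expectations above are finite and $F_0\le\omega K$. Thus
\[
1=F_0+\sum_{n<K}d_n\le\omega K(I+O(1)).
\]
By Jensen's inequality and $\varphi(1/K)\le1$, also $F_0\ge\omega/(\E e^{T/K}-1)\ge\omega/e$.

The Cauchy--Schwarz inequality gives $F_nF_{n-2}\ge F_{n-1}^2$, and hence $R_n\ge F_0d_{n-2}$. With $j=\max(n-2,0)$ it follows for $0\le n\le K$ that
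\[
d_n^{\,K-n}D_n\ge F_0d_j^{\,K}\ge\omega^p(j/4)^j/e .
\]
Moreover $G(n)\le2p^3(j/4)^j$. This is clear for $n\le2$, and for $n\ge3$ the ratio $G(n)/(j/4)^j$ is at most $e^3(n+1)^3/16$. Consequently
\[
v(\xi^\circ)\ge p\,\omega\,(2ep^3)^{-1/p}\ge(1-O(K^{-1}\log K))/I .
\]
\end{pf}

\begin{pf}{Corollary 1}
Put $V=(4\pi(1-\pi))^K$ and note that $G(K)=p^p/4^K$. Since $1-\pi\eps\ge(1-\pi)^\eps$, formula (\ref{prod}) gives
\[
P_0(\xi;\bmu)\ge V\,G(K)(1-\pi)^{(K-1)(K-s)}=V\,G(K)^{s/K}\ge V H_0(s).
\]
The last step uses the convexity of $\log H_0$, with $H_0(0)=1$ and $H_0(K)=G(K)$. By Lemma~2 the efficiency is at least $V^{1/p}$, with equality at $\bmu=(1,\ldots,1)$. The expansion follows from $K\pi=L+o(1)$, and the statement for $b>0$ from Theorem~1.
\end{pf}

\begin{pf}{Lemma 3}
For $\pi_k=\nu(p\eps_k)$ the number $z=\pi_k\eps_k$ is at most $1/p$. Hence $(K-1)\log(1-z)\ge-(K-1)(z+z^2)\ge-pz$. By (\ref{prod}) this product design satisfies the lower bound, so only the upper bound remains.

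Let $W=\{k:\eps_k\le3/4\}$, $n=|W|$ and $\tau=\sum_{k\in W}m_k|\beta_k|$. We have
\[
\bmu^{-\bx}\ge\exp\Big(\sum_{k\in W}x_k|\beta_k|\Big)+\sum_{k\notin W}x_k(1/\mu_k-1).
\]
Multiply by $p\,\xi(\bx)\bmu^{\bx}$, sum, and use Jensen's inequality to get $p\ge Ze^\tau+\sum_{k\notin W}r_k\eps_k$. By the inequality of arithmetic and geometric means, $(Ze^\tau/(n+1))^{n+1}\prod_{k\notin W}r_k\eps_k\le1$. Insert this into (\ref{had}), with $r_k=Zm_k/\mu_k$ and $|\beta_k|\ge\eps_k$ for $k\in W$:
\[
\log P_0\le(n+1)\log(n+1)+\sum_{k\in W}\big(\Phi((n+1)\eps_k)+|\beta_k|\big)-\sum_{k\notin W}\log\eps_k .
\]
The function $u\mapsto\log u+\Phi(u\eps)$ is increasing because $u\nu(u)\le1$. Replacing $n+1$ by $p$ in these terms gives
\[
\log(P_0/p^p)\le\sum_{k\in W}\big(\Phi(p\eps_k)+|\beta_k|\big)-\sum_{k\notin W}\log(p\eps_k).
\]
For $k\in W$, $|\beta_k|\le\frac43(\log4)\,\eps_k\le2\eps_k$. For $k\notin W$ we have $p\eps_k>9/4$. Monotonicity and the choice $m=1/4$ in the definition of $\Phi(9/4)$ then give
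\[
\log(p\eps_k)+\Phi(p\eps_k)\ge\log\tfrac{27}{64}-\tfrac9{16}>-\tfrac32>-2\eps_k .
\]
\end{pf}

\begin{pf}{Theorem 3}
The function $\ell_k(\eps)=\log(\pi_k(1-\pi_k))-p\pi_k\eps-\Phi(p\eps)$ is concave. Since $\Phi'=-\nu$, it equals $-\kappa_k$ at both $\alpha_k$ and $\gamma_k$. It vanishes at the point $\bar\eps_k\in[\alpha_k,\gamma_k]$ with $\nu(p\bar\eps_k)=\pi_k$. Put $l_k=p\pi_k$, so that $\bar\eps_k\le1/l_k$.

\textit{Upper bound.} Let the $\eps_k$ be independent, with values in $\{\alpha_k,\gamma_k\}$ and means $\bar\eps_k$. Then $\E\Phi(p\eps_k)=\Phi(p\bar\eps_k)+\kappa_k$. By Lemmas 1 and 3, every design satisfies
\[
p\,\E\log\eff_0(\xi;\bmu)\le\log P_0^*(\E\bmu)-\E\log P_0^*(\bmu)\le\sum_k(2\bar\eps_k-\kappa_k)\le p(2\delta-\kappa).
\]

\textit{Lower bound.} Omit the index $k$ and let $\pi'=\pi l/(l+2)$ be the proposed probability. Then $\log(\pi'(1-\pi'))\ge\log(\pi(1-\pi))-2/l$ and $p(\pi-\pi')=2-4/(l+2)$. Use (\ref{prod}), Lemma~3 and $\log(1-z)\ge-z-z^2$ for $0\le z\le1/2$. Each feature then contributes to $p\log\eff_0$ at least
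\[
\ell(\eps)-\frac2l-\frac{4\eps}{l+2}-p\pi^2\gamma^2\ \ge\ \ell(\alpha)-\frac6l-\frac{\pi^3(p\gamma)^2}{l}.
\]
Let $U=p\gamma>0$. As $\nu$ decreases, $\pi$ is at most the average of $\nu$ over $[0,U]$, and hence at most $\log(1+U)/U$. So $\pi^3U^2\le\log^3(1+U)/U\le2$, because $z^3\le2(e^z-1)$ for $z\ge0$. Summing over the features gives the bound $e^{-\kappa-8\delta}$.

\textit{The size of $\delta$.} From $\pi_k\ge1/(p+2)$ we get $\delta\le K(p+2)/p^2\le9/8$. Also, $\pi_k$ is at least the average of $1/(p\eps+2)$ over $[\alpha_k,1]$. Therefore $l_k\ge\log((p+2)/(p\alpha_k+2))$, which proves the last assertion.
\end{pf}

\begin{pf}{Lemma 4}
(a) Here $\sum_kr_k=p\,g_w(y)$. So (\ref{had}) gives $P_0\le p\,(p\,g_w(y)/K)^K\le ep\,g_w(y)^K$.

(b) Uniformly in $n$,
\[
Kd_n=\sum_mm\,w_m\tbinom n{m-1}\big/\tbinom{K-1}{m-1}=g_w(n/K)+O(1/K),
\]
and $g_w\ge w_1>0$. By (\ref{block}), $nR_n$ is the determinant of the moment matrix of $(1,|\bx|)$, summed over $\bx\subseteq S$. The items with $|\bx|\le1$ alone show that $nR_n\ge w_0\cdot nw_1/K$. Also $D_0=w_0$ and $D_1=w_0w_1/K$. Hence at a vertex with $n$ ones
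\[
p^{-1}\log P_0\ge\log g_w(n/K)-O(K^{-1}\log K).
\]
Apply Lemma~1(b) to the random vertex from the proof of Theorem~1. The assertion follows because $N/K$ has mean $\bar\mu$ and variance at most $1/(4K)$, and $\log g_w$ is Lipschitz on $[0,1]$.
\end{pf}

\begin{pf}{Theorem 4}
The function $h$ is bounded, and $h\ge1$ because $(1-t,t)\in\mathcal U$. Taking $w_1=1$ shows that the stated supremum is positive. It may be restricted to regular $w$, since these approximate any $g_w$ uniformly on $[\mu_-,\mu_+]$.

\textit{Lower bound.} Let $\mu_k=(1-t_k)\mu_-+t_k\mu_+$, where the $t_k\in[0,1]$ have mean $t\in(0,1)$. Write the maximizer in the definition of $h(\bar\mu)$ as $((1-t)U_1,tU_2)$. The first order condition states that $u_1/U_1+u_2/U_2\le1$ on $\mathcal U$. Put $h_k=U_1^{1-t_k}U_2^{t_k}$. For fixed $\bx$, $U_1$ and $U_2$, the sum
\[
\sum_{k:\,x_k=1}\bmu^{\bx-\be_k}/h_k
\]
is convex in each $t_k$. It is at most one when all $t_k\in\{0,1\}$, and hence always. Thus $\sum_kr_k/h_k\le p$ for every design. Since $\prod_kh_k=h(\bar\mu)^K$, (\ref{had}) gives $P_0^*(\bmu)\le ep\,h(\bar\mu)^K$. By Lemma~4(b), the minimal efficiency of $\xi_w$ is at least $(1-o(1))\inf_yg_w(y)/h(y)$ for regular $w$. The two parameter points with $t\in\{0,1\}$ are covered by continuity.

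\textit{Upper bound.} Suppose first that $n_1$ features have easiness factor $\mu_-$ and the other $n_2$ have $\mu_+$, where $n_2/K\to t\in(0,1)$. Write the maximizer $(u_1,u_2)$ for $h(y)$ as a finite mixture of the points indexed by $(i,j)$. Let $\eta$ be the design which draws $(i,j)$ from this mixture and then draws $i$ and $j$ features uniformly from the two groups.

On the contrasts within the two groups $\bM(\eta)$ has the eigenvalues $(\mu_-u_1+o(1))/n_1$ and $(\mu_+u_2+o(1))/n_2$, with multiplicities $n_1-1$ and $n_2-1$. For the design $(1-1/K)\eta+\xi_{\mathbf 0}/K$ these expressions are unchanged. Its three remaining eigenvalues are at least of order $K^{-3}$, since $\mathrm{tr}\,\bM(\xi_{\mathbf 0})^{-1}=O(K^2)$. Therefore $\liminf P_0^*(\bmu)^{1/p}\ge h(y)$.

Now let the $\mu_k\in\{\mu_-,\mu_+\}$ be independent with mean $y$. As $P_0^*\ge1$, the law of large numbers and Fatou's lemma give $\liminf p^{-1}\E\log P_0^*\ge\log h(y)$. Let $w^{(K)}$ be the distribution of $|\bx|$ under a maximin design. By Lemmas 1(b) and 4(a), the maximin efficiency is at most
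\[
(1+o(1))\,g_{w^{(K)}}(y)^{K/p}/h(y)
\]
for each fixed $y$. Choose a subsequence along which the maximin efficiency tends to its upper limit and $w^{(K)}$ converges componentwise. Let $w$ be the limit, with any missing mass added to $w_0$. Since $my^{m-1}\to0$, we have $g_{w^{(K)}}(y)\to g_w(y)$. So the upper limit is at most $g_w(y)/h(y)$ for every $y$.
\end{pf}

\begin{pf}{Theorem 5}
Since $g_w(y)\le1/(1-y)$, the supremum is finite. Condition on the hyperparameter and apply Lemmas 1(b) and 4(a). For every design under which $|\bx|$ has distribution $w$,
\[
\Psi_K(\xi)\le p^{-1}\log(ep)+(K/p)\,\E\log g_w(Y).
\]
For regular $w$ the function $\log g_w$ is bounded and continuous, and $\bar\mu\to Y$ almost surely. Lemma~4(b) and the last display therefore give $\Psi_K(\xi_w)\to\E\log g_w(Y)$.

Given any $w$, multiply it by $1-\vartheta$, delete the components beyond $M$, and divide the free mass equally between $0$ and $1$. The new vector is regular, and its function $g$ is at least $\vartheta/2+(1-\vartheta)\sum_{m\le M}mw_my^{m-1}$. Monotone convergence as $M\to\infty$, followed by $\vartheta\to0$, shows that regular vectors give the same supremum. This proves the limit.

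Finally, $\Psi_K(\xi_{\mathbf 0})=0$. If $\E(mY^{m-1})\le1$ for all $m$, then $\E\log g_w(Y)\le\log\E g_w(Y)\le0$. If the condition fails for some $m$, then $\E\log(1-\vartheta+\vartheta mY^{m-1})>0$ for small $\vartheta>0$.
\end{pf}

\section*{References}
\begin{description}
\item Atkinson, A. C., \& Woods, D. C. (2015). Designs for generalized linear models. In A. Dean, M. Morris, J. Stufken, \& D. Bingham (Eds.), \textit{Handbook of Design and Analysis of Experiments} (pp.\ 471--514). Boca Raton: Chapman \& Hall/CRC.
\item Chaloner, K., \& Verdinelli, I. (1995). Bayesian experimental design: A review. \textit{Statistical Science, 10}, 273--304.
\item Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. \textit{Journal of the Royal Statistical Society B, 59}, 97--110.
\item Dette, H., Haines, L. M., \& Imhof, L. A. (2007). Maximin and Bayesian optimal designs for regression models. \textit{Statistica Sinica, 17}, 463--480.
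\item Doebler, A., \& Holling, H. (2016). A processing speed test based on rule-based item generation: An analysis with the Rasch Poisson counts model. \textit{Learning and Individual Differences, 52}, 121--128.
\item Gra{\ss}hoff, U., Holling, H., \& Schwabe, R. (2018). D-optimal design for the Rasch counts model with multiple binary predictors. arXiv:1810.03893.
\item Idais, O. (2026). On the robustness of locally D-optimal designs under parameter uncertainty in single-factor generalized linear models. arXiv:2611.11785.
\item Kahle, T., Oelbermann, K.-F., \& Schwabe, R. (2016). Algebraic geometry of Poisson regression. \textit{Journal of Algebraic Statistics, 7}, 29--44.
\item Landau, L. (1944). On the energy loss of fast particles by ionization. \textit{Journal of Physics (USSR), 8}, 201--205.
\item McGree, J. M., \& Eccleston, J. A. (2012). Robust designs for Poisson regression models. \textit{Technometrics, 54}, 64--72.
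\item M\"uller, C. H. (1995). Maximin efficient designs for estimating nonlinear aspects in linear models. \textit{Journal of Statistical Planning and Inference, 44}, 117--132.
\item Rasch, G. (1960). \textit{Probabilistic Models for Some Intelligence and Attainment Tests}. Copenhagen: Danish Institute for Educational Research.
\item Russell, K. G., Woods, D. C., Lewis, S. M., \& Eccleston, J. A. (2009). D-optimal designs for Poisson regression models. \textit{Statistica Sinica, 19}, 721--730.
\item Schwabe, R. (1996). \textit{Optimum Designs for Multi-Factor Models}. New York: Springer.
\item Yang, J., Mandal, A., \& Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. \textit{Statistica Sinica, 26}, 385--411.
\end{description}

\end{document}
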